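\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TN}[1]{\lVert #1\rVert_{\mathrm{TN}_w^L}}
\newcommand{\TD}{\mathrm{TD}_w}
\newcommand{\TMD}{\mathrm{TMD}_w^L}
\newcommand{\OT}{\overline{\mathrm{OT}}}
\newcommand{\blank}{T_{\bm{0}}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Subsampling Nodes with Tree Norms: A Short Proof}
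\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why is the Tree Mover's Distance easy to compute between a graph and one of its subgraphs? Jain, Jegelka, Karmarkar, Ruiz and Vitercik showed that, in any family of induced subgraphs, those closest to the original graph are exactly those of largest tree norm. This theorem underlies their method of subsampling nodes for graph neural networks. Their proof uses one induction to identify an optimal transport plan and a second to show that distances add along chains of subgraphs. We give a self-contained proof by one short induction: matching two trees costs at least the difference of their norms, and matching a tree to a pruned copy costs exactly that difference. The argument also covers subgraphs that are not induced, and the linear-time algorithm for tree norms follows in three more lines.
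\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are cheaper to train on small graphs, so it is useful to know which nodes of a graph can be discarded with little effect on a network's output. The \emph{Tree Mover's Distance} (TMD) of \citet{CJ22} gives a criterion that does not depend on the network's parameters. \citet{JJKRV25} therefore replace each training graph $G$ by the induced subgraph $G[S]$ that is closest to it in TMD among a family of candidates. Two things make this distance awkward to analyze.

\begin{description}[leftmargin=1.5em, labelindent=1.5em]
\item[Nested Optimization.] TMD is the value of an optimal transport problem whose costs are themselves values of optimal transport problems, and so on for $L$ levels.

\item[Competing Plans.] The natural plan matches each retained node to itself. However, deleting nodes changes neighborhoods, and a node of $G[S]$ may come to resemble some other node of $G$ more than it resembles its original.
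\end{description}

The main structural theorem of \citet[Theorem~4.2]{JJKRV25} removes both obstacles. It says that minimizing the distance from $G$ to $G[S]$ is equivalent to maximizing the \emph{tree norm} of $G[S]$, which is its distance to the empty graph and can be computed in linear time. The statement is simple, but its proof takes several pages. We ask: \emph{is there a direct reason why no plan can beat the natural one?}

\subsection{Our Contributions}

The reason is that the norm of a tree serves as a potential. Every plan pays at least the total drop in potential, that drop is the same for all plans, and the natural plan pays nothing more.

\begin{description}[leftmargin=1.5em, labelindent=1.5em]
\item[A proof by one induction.] We derive the theorem from Lemma~\ref{lem:main}. Beyond the definitions, its proof uses only the inequality $\norm{a-b}\ge\norm{a}-\norm{b}$ for vectors and the fact that the rows and columns of a plan sum to one. No earlier result about TMD is assumed, not even its triangle inequality.

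\item[Full generality.] The proof applies to every depth, feature norm, nonnegative weight function and candidate family. It allows edges as well as nodes to be deleted. The two lemmas of the original proof become immediate consequences (Remark~\ref{rem:lemmas}).

\item[The algorithm.] The correctness of the linear-time algorithm, originally proved by a third induction over auxiliary forests, reduces to unrolling a linear recurrence.
\end{description}

Jain et al.\ also state two bounds on training loss, which are logically independent of this theorem. We treat them briefly in Appendix~\ref{app:loss}, where we show that the one for subsampling whole graphs needs an additional term for the labels.

\subsection{Related Work}

\paragraph{Subsampling with TMD.}
Theorem~\ref{thm:main} for induced subgraphs, Theorem~\ref{thm:alg}, and the use of the identity plan are all due to \citet{JJKRV25}; see also the earlier workshop paper \citep{J24}. They first argue that the identity plan is optimal, which splits the distance into three sums (their Lemma~4.4). They then expand and regroup these sums inductively to obtain additivity along nested subgraphs (their Lemma~4.5). We know of no other proof. What is new here is the argument, which needs neither step, and the extension to edge deletions.

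\paragraph{Properties of TMD.}
\citet{CJ22} interpret the distance from a tree to the blank tree as its norm. They use this norm to bound from above the effect of deleting one node or one edge (their Propositions~9 and~10). They also prove that TMD is a pseudometric, which implies the inequality ``$\ge$'' in~\eqref{eq:identity} below. \citet{VFGLM24} reformulate TMD as a minimum over bijections between padded forests, and \citet{SEBBMF25} express a TMD perturbation bound through counts of walks.

\paragraph{Potentials.}
Certifying a transport plan by a $1$-Lipschitz function that is tight on its support is the standard easy direction of Kantorovich duality \citep[Chapter~5]{V09}. We apply this device at every level of the recursion. The result is a weighted analog of the folklore fact that an edit distance is at least the difference in size, with equality when deletions alone suffice.

\section{Notation and Background}\label{sec:prelim}

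\paragraph{Notation.}
Graphs $G=(V,E,f)$ are finite and undirected. Node $v$ carries a feature $f^v\in\R^p$ and has neighborhood $N_G(v)$, and $\norm{\cdot}$ is any norm on $\R^p$. We write $H\subseteq G$ if $H$ arises from $G$ by deleting nodes and edges, with the remaining features unchanged. For a rooted tree $T$ with features, $f(T)$ is the feature of the root and $\ch(T)$ is the multiset of subtrees rooted at the root's children. The \emph{depth} of $T$ is its number of levels. The \emph{blank tree} $\blank$ is a single node with feature $\bm{0}$.

\paragraph{Tree Mover's Distance.}
Fix an integer $L\ge1$ and weights $w(0),w(1),\ldots\ge0$; the value $w(0)$ only ever multiplies zero. The following definitions are those of \citet{CJ22}, with weights indexed as in the proofs of \citet{JJKRV25}. Appendix~\ref{app:conventions} compares the conventions.

\begin{definition}[Computation trees]
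For $U\subseteq V$ let $\cT_G^0(U)=\emptyset$. For $\ell\ge1$, define the tree $T_v^\ell(G)$ and the multiset $\cT_G^\ell(U)$ by
\[
f\big(T_v^\ell(G)\big)=f^v,\qquad
\ch\big(T_v^\ell(G)\big)=\cT_G^{\ell-1}\big(N_G(v)\big),\qquad
\cT_G^\ell(U)=\{T_v^\ell(G)\}_{v\in U}.
\]
An \emph{$\ell$-tree} is a tree $T_v^\ell(G)$ for some $G$ and $v$. Taking $v$ isolated with feature $\bm{0}$ shows that $\blank$ is an $\ell$-tree for every $\ell\ge1$.
\end{definition}

\begin{definition}[Transport cost and tree distance]\label{def:TD}
Given finite multisets $X,Y$ of trees, pad the smaller with blank trees to obtain lists $X_1,\dots,X_q$ and $Y_1,\dots,Y_q$. A \emph{plan} is a nonnegative $q\times q$ matrix $\gamma$ with all row and column sums equal to $1$. Set $\OT(\emptyset,\emptyset)=0$ and, recursively,
\begin{align*}
\OT(X,Y)&=\min_{\gamma}\sum\nolimits_{i,j}\gamma_{ij}\,\TD(X_i,Y_j),\\
\TD(T,T')&=\norm{f(T)-f(T')}+w(d-1)\,\OT\big(\ch(T),\ch(T')\big),
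\end{align*}
where $d$ is the larger of the depths of $T$ and $T'$.
\end{definition}

\begin{definition}[TMD and tree norm]
For graphs $G$ and $H$ with node sets $V$ and $V'$,
\[
\TMD(G,H)=\OT\big(\cT_G^L(V),\cT_H^L(V')\big)
\qquad\text{and}\qquad
\TN{G}=\TMD(G,\emptyset).
\]
\end{definition}

\section{Node Subsampling}\label{sec:node}

We now state the results. The first contains Theorem~4.2 of \citet{JJKRV25}.

\begin{theorem}\label{thm:main}
For every graph $G=(V,E,f)$ and every $H\subseteq G$,
\begin{equation}\label{eq:identity}
\TMD(G,H)=\TN{G}-\TN{H}.
\end{equation}
In particular, for every family $\cS$ of subsets of $V$,
\[
\argmin_{S\in\cS}\TMD(G,G[S])=\argmax_{S\in\cS}\TN{G[S]}.
\]
\end{theorem}

The second is their Theorem~4.3, with the cost of reading the nodes made explicit. The sum in~\eqref{eq:walks} is the quantity returned by their Algorithm~1.

\begin{theorem}\label{thm:alg}
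Let $A$ be the adjacency matrix of $G$, let $x_v=\norm{f^v}$, and let $\lambda_j=\prod_{t=1}^{j}w(L-t)$, with $\lambda_0=1$. Then
\begin{equation}\label{eq:walks}
\TN{G}=\sum_{j=0}^{L-1}\lambda_j\,\bm{1}^\top A^jx.
\end{equation}
After one pass over the nodes and their features, this sum can be computed with $O(|E|L)$ arithmetic operations.
\end{theorem}

The proofs are in Sections~\ref{sec:proof} and~\ref{sec:alg}, respectively.

\subsection{The Distance from a Graph to a Subgraph}\label{sec:proof}

Our potential is the norm $m(T)=\TD(T,\blank)$ of a tree, extended to multisets by $m(X)=\sum_{T\in X}m(T)$. Since $m(\blank)=0$, padding does not change $m$. When all targets are blank, every plan costs $m(X)$. Thus $\OT(X,\emptyset)=m(X)$, and in particular $\TN{G}=m(\cT_G^L(V))$.

For any two $\ell$-trees $T$ and $T'$, Definition~\ref{def:TD} reads
\begin{align}
\TD(T,T')&=\norm{f(T)-f(T')}+w(\ell-1)\,\OT\big(\ch(T),\ch(T')\big),\label{eq:TD}\\
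m(T)&=\norm{f(T)}+w(\ell-1)\,m\big(\ch(T)\big).\label{eq:m}
\end{align}
Indeed, since graphs are undirected, $T_v^\ell(G)$ has depth $\ell$ unless $v$ is isolated. So either $d=\ell$, or both trees are single nodes and the transport term is zero. Equation~\eqref{eq:m} is the case $T'=\blank$.

\begin{lemma}\label{lem:main}
Let $\ell\ge0$, let $U$ and $U'$ be sets of nodes of arbitrary graphs $G$ and $H$, and put $X=\cT_G^\ell(U)$ and $Y=\cT_H^\ell(U')$. Then
\[
\OT(X,Y)\ge m(X)-m(Y),
\]
with equality if $H\subseteq G$ and $U'\subseteq U$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ both sides are zero. Let $\ell\ge1$, and let $T,T'$ be any $\ell$-trees. In~\eqref{eq:TD}, apply $\norm{a-b}\ge\norm{a}-\norm{b}$ to the roots and the induction hypothesis to the children. By~\eqref{eq:m}, this gives
\begin{equation}\label{eq:pair}
\TD(T,T')\ge m(T)-m(T').
\end{equation}
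Equality holds if $T'=\blank$, by the definition of $m$. It also holds if $T=T_v^\ell(G)$ and $T'=T_v^\ell(H)$ with $H\subseteq G$: the root features agree, and the children fall under the equality case of the induction hypothesis because $N_H(v)\subseteq N_G(v)$.

Now pad $X$ and $Y$. The rows and columns of any plan $\gamma$ sum to $1$, so~\eqref{eq:pair} yields
\[
\sum\nolimits_{i,j}\gamma_{ij}\,\TD(X_i,Y_j)\;\ge\;\sum\nolimits_{i,j}\gamma_{ij}\big(m(X_i)-m(Y_j)\big)\;=\;m(X)-m(Y).
\]
If $H\subseteq G$ and $U'\subseteq U$, take the \emph{identity plan}, which matches $T_v^\ell(G)$ to $T_v^\ell(H)$ for $v\in U'$ and to a blank tree for $v\in U\setminus U'$. It uses only pairs for which~\eqref{eq:pair} is an equality, so it attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:identity} is Lemma~\ref{lem:main} with $\ell=L$ and with $U,U'$ the full node sets. The second claim follows because $\TN{G}$ does not depend on $S$.
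\end{proof}

\begin{remark}\label{rem:lemmas}
Both lemmas of the original proof follow. We have just seen that the identity plan is optimal, and writing out its cost with~\eqref{eq:TD} gives the decomposition in Lemma~4.4 of \citet{JJKRV25}. For $K\subseteq H\subseteq G$, the differences in~\eqref{eq:identity} telescope to
\[
\TMD(G,K)=\TMD(G,H)+\TMD(H,K),
\]
which for induced subgraphs is their Lemma~4.5.
\end{remark}

\subsection{Computing Tree Norms}\label{sec:alg}

The algorithm needs only the recurrence~\eqref{eq:m}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $a^{(\ell)}_v=m(T_v^\ell(G))$. By~\eqref{eq:m}, $a^{(1)}=x$ and $a^{(\ell)}=x+w(\ell-1)Aa^{(\ell-1)}$ for $\ell\ge2$. Unrolling gives $a^{(L)}=\sum_{j=0}^{L-1}\lambda_jA^jx$, and $\TN{G}=\bm{1}^\top a^{(L)}$ gives~\eqref{eq:walks}.

For the running time, one pass computes $x$ and the term $j=0$, and discards the isolated nodes, which contribute to no other term. At most $2|E|$ nodes remain, so each further term takes one sparse matrix--vector product and $O(|E|)$ operations in all.
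\end{proof}

\section{Discussion}

The proof is short because the induction carries an inequality for \emph{all} pairs of trees along with an equality for nested pairs. A competing plan may match the trees of unrelated nodes, about which a hypothesis on nested graphs says nothing. Inequality~\eqref{eq:pair} handles all such matches at once, and it sums to the same value under every plan.

Together, \eqref{eq:identity} and~\eqref{eq:walks} describe what subsampling costs. Give each walk $v_0,\dots,v_j$ with $0\le j<L$ the weight $\lambda_j\norm{f^{v_j}}$. Then $\TMD(G,H)$ is the total weight of the walks of $G$ that do not survive in $H$. For graphs that are not nested, the difference of tree norms is only a lower bound: two single nodes with scalar features $1$ and $-1$ have equal tree norms and are at distance $2$.

\appendix

\section{Additional details on conventions}\label{app:conventions}

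The printed definitions of \citet{JJKRV25} differ in three small ways from those their proofs use. We follow the proofs, and this does not weaken the theorem.

\paragraph{Indexing.}
Their Definition~2.4 has $w(d)$ where their Lemma~4.4 and Algorithm~1 have $w(d-1)$. Since $w$ is arbitrary, Theorem~\ref{thm:main} holds under either convention.

\paragraph{Normalization.}
Their Definition~2.3 multiplies the minimum over plans by $q$. This factor appears neither in their proofs nor in \citet{CJ22}, and the theorem would be false with it. Take $L=1$ and nodes $a,b,c$ with scalar features $3,1,1$. With the factor, the candidates $\{a\}$ and $\{b,c\}$ would be at distances $6$ and $9$ from $G$, but would have tree norms $3$ and $4$.

\paragraph{Signs.}
Their Definition~2.4 takes weights in $\R_+$, although some later statements write $\R$. Negative weights cannot be allowed. Take $L=2$, $w(1)=-1$, all features equal to $1$, and let $G$ be an edge $ab$ together with an isolated node $c$. The candidates $\{a,b,c\}$ and $\{a,c\}$ are at ``distances'' $-2$ and $-1$ from $G$, but have tree norms $1$ and $2$.

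\section{Bounds on training loss}\label{app:loss}

Nothing above depends on this appendix. Let $\cH$ be a class of GNNs and $\cL$ a loss function. Corollaries~3.4 and~4.1 of \citet{JJKRV25} both start from the stability estimate
\begin{equation}\label{eq:stable}
\big|\cL(h(G);y)-\cL(h(G');y)\big|\le c\cdot\TMD(G,G')
\qquad\text{for all }h\in\cH\text{ and all }G,G',y,
\end{equation}
which they take from Theorem~8 of \citet{CJ22} and a Lipschitz assumption on $\cL$. We assume~\eqref{eq:stable} and repeat their standard argument, keeping track of the labels.

\begin{proposition}
Assume~\eqref{eq:stable}. Replace each training example $(G_i,y_i)$, $1\le i\le n$, by an example $(G_i',y_i')$, and suppose that $|\cL(z;y_i)-\cL(z;y_i')|\le b_i$ for all outputs $z$. Let $R$ and $R'$ be the average losses on the old and new examples, and put $\varepsilon=\frac1n\sum_i\TMD(G_i,G_i')$ and $b=\frac1n\sum_ib_i$. If $\hat h$ minimizes $R'$ over $\cH$, then
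\[
R(\hat h)\le\inf_{h\in\cH}R(h)+2c\varepsilon+2b.
\]
\end{proposition}

\begin{proof}
Put $\delta=c\varepsilon+b$. Changing first the graphs and then the labels shows that $|R(h)-R'(h)|\le\delta$ for every $h\in\cH$. Hence $R(\hat h)\le R'(\hat h)+\delta\le R'(h)+\delta\le R(h)+2\delta$.
\end{proof}

\paragraph{Node subsampling.}
Taking $G_i'=G_i[S_i]$, $y_i'=y_i$ and $b=0$ gives their Corollary~4.1. By Theorem~\ref{thm:main}, $\varepsilon$ is exactly the average decrease in tree norm.

\paragraph{Graph subsampling.}
Taking $(G_i',y_i')$ to be the selected example nearest to $G_i$ gives their Corollary~3.4 with the extra term $2b$. We may take $b=0$ when each graph has the same label as its representative. In general the term cannot be dropped, so that corollary is false as stated. Take three one-node graphs with features $1,\,0.9,\,1.1$ and labels $0,1,1$. Let $\cL(z;y)=|z-y|$, and let $\cH$ consist of the two networks with constant outputs $0$ and $1$, so that $c=1$ is admissible. The best single representative is the first graph, with $\varepsilon=1/15$. Training on it selects $\hat h=0$, and
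\[
R(\hat h)=\frac23>\frac13+\frac2{15}=\min_{h\in\cH}R(h)+2c\varepsilon.
\]

\end{document}
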